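\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Budget-feasible Maximum Nash Social Welfare Allocation is\\ $\big(\frac12-\Theta(\kappa^{-1/2})\big)$-EF1, and No Pareto Optimal Rule Has a Better Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible items to agents with additive valuations and budgets, where each budget is at least $\kappa$ times the cost of any item. Wu, Li and Gan (IJCAI 2021) proved that an allocation of maximum Nash social welfare (NSW) is $1/4$-approximately envy-free up to one item (EF1), and also $(1/2-5\kappa^{-1/4})$-EF1. We prove the ratio $\big(2+\min_{r\in\{1,2,\dots\}}(1/r+r/\kappa)\big)^{-1}$ for every positive integer $\kappa$. It equals $1/4$ at $\kappa=1$ and improves on the earlier bounds for every $\kappa\ge2$. Together with a two-agent example, it shows that the worst-case ratio of maximum NSW is $\frac12-\frac1{2\sqrt\kappa}+O(1/\kappa)$. We also show that, when the number of agents is unrestricted, no other Pareto optimal rule converges at a better rate: for every $\kappa$ there is an instance in which no Pareto optimal allocation is $\big(\frac12-\Omega(\kappa^{-1/2})\big)$-EF1.
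\end{abstract}

\section{Introduction}

An allocation of indivisible items should be both fair and efficient. For additive valuations without constraints, one rule achieves both goals. Caragiannis et al.~\cite{CKM} showed that an allocation maximizing the \emph{Nash social welfare} (NSW), the product of the agents' values, is Pareto optimal (PO) and envy-free up to one item (EF1).

Wu, Li and Gan~\cite{WLG} asked how much of this survives when items have costs and agents have budgets. Their answer depends on the \emph{budget-cost ratio} $\kappa$, the smallest budget divided by the largest cost. A Max-NSW allocation is always $1/4$-EF1, it is $3/11$-EF1 when $\kappa\ge2$, and it is $(1/2-5\kappa^{-1/4})$-EF1 in general. They showed that the constants $1/4$ and $1/2$ are tight for Max-NSW. The last bound, however, exceeds $1/4$ only when $\kappa>160{,}000$. This leaves two questions. How fair is Max-NSW for a given $\kappa$? And can another PO rule do substantially better when items are small?

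\subsection{Our Results}

Throughout, valuations are additive and $\kappa$ is a positive integer that bounds the budget-cost ratio from below. Let
\[
\rho(\kappa)=2+\min_{r\in\{1,2,\dots\}}\Big(\frac1r+\frac r\kappa\Big).
\]
Choosing $r$ with $r(r-1)\le\kappa\le r(r+1)$ gives $(r+\kappa/r)^2=4\kappa+(r-\kappa/r)^2\le4\kappa+1$. Hence $\rho(\kappa)\le2+\sqrt{4\kappa+1}/\kappa$.

\medskip
\noindent{\bf Main Result 1.} {\em Every Max-NSW allocation is $\frac1{\rho(\kappa)}$-EF1 and PO. The worst-case approximation ratio of Max-NSW is $\frac12-\frac1{2\sqrt\kappa}+O(\frac1\kappa)$.}

\medskip
\noindent
This single bound implies all three guarantees above, and it is strictly stronger for each $\kappa\ge2$. For example, it reaches $0.45$ at $\kappa=81$, while the earlier bound needs $\kappa=10^8$.

\begin{center}
\begin{tabular}{lcccccc}
\toprule
$\kappa$ & $1$ & $2$ & $4$ & $16$ & $81$ & $\kappa\to\infty$\\
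\midrule
Wu et al.~\cite{WLG} & $1/4$ & $3/11$ & $3/11$ & $3/11$ & $3/11$ & $1/2-5\kappa^{-1/4}$\\
This paper & $1/4$ & $2/7$ & $1/3$ & $2/5$ & $9/20$ & $1/2-(1/2+o(1))\kappa^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}

Our second result applies to all PO allocations, however they are chosen.

\medskip
\noindent{\bf Main Result 2.} {\em For every $\kappa$, there is an instance with budget-cost ratio at least $\kappa$ in which no PO allocation is $\big(2+10^{-5}\kappa^{-1/2}\big)^{-1}$-EF1. The number of agents in this instance depends on $\kappa$.}

\medskip
\noindent
So the best ratio compatible with PO, over instances with any number of agents, is $\frac12-\Theta(\kappa^{-1/2})$. Max-NSW attains both the limit and the order of convergence. In particular, no assumption that costs are small guarantees a PO allocation that is $1/2$-EF1.

\paragraph{Technical Novelty.}
For Main Result 1 we follow the plan of~\cite{WLG}: set aside one item of the envied bundle, split the rest into parts, and try moving each part to the envious agent, who discards items to make room. Their parts must be balanced in both value and cost, and rounding them causes the $\kappa^{-1/4}$ loss. We do not require either kind of balance. A uniformly random partition suffices, because the item set aside compensates for the fluctuations in value. A separate lemma bounds the total value discarded, whatever the costs of the parts.

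For Main Result 2 we build finitely many \emph{menus} of items. Within each menu, every outcome either has large envy or is Pareto dominated by an outcome of some other menu. We then add agents whose presence forces every fair PO allocation to use a single menu.

\subsection{Related Work}

The closest work is~\cite{WLG}, and we are not aware of a later improvement of its bounds for general additive valuations. For identical valuations, Gan, Li and Wu~\cite{GLW} showed that Max-NSW is $(1-4\kappa^{-1/4})$-EF1. Cookson, Ebadian and Shah~\cite{CES} and Wang, Chen and Nong~\cite{WCN} proved the tight ratio $1/2$ for Max-NSW under matroid constraints, and the latter paper extends the ratio $1/4$ to independence systems. Cookson et al.\ also raise the question of whether $1/2$-EF1 is compatible with PO under budgets. Main Result 2 shows that it is not, even for arbitrarily large $\kappa$.

Without PO, exact fairness is attainable. Barman et al.~\cite{BKSS} proved that budget-feasible allocations that are envy-free up to any item exist. Hu, Mei and Zhang~\cite{HMZ} and Lim and Teh~\cite{LT} compute EF1 allocations in polynomial time, and the latter can also retain nearly half of the geometric-mean NSW of a given allocation. In the negative direction, envy-freeness up to any item conflicts with PO under budgets~\cite{GGT}, and exact EF1 conflicts with PO for submodular valuations~\cite{MS,CN}.

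Two of our ingredients have classical origins. Lemma~\ref{lem:split} rests on a weighted form of the formula for the reciprocal moment of a binomial variable~\cite{CS}. The tokens in Section~\ref{sec:limit} use the standard encoding of independent sets as set packings~\cite{Karp}.

\section{Preliminaries}

We use the model of~\cite{WLG}. There is a finite set $N$ of agents and a finite set $M$ of items. Item $g$ has cost $c_g\ge0$. Agent $i$ has a budget $B_i>0$ and a nonnegative additive valuation $v_i$. We write $c(S)=\sum_{g\in S}c_g$, and abbreviate $S\cup\{g\}$ and $S\setminus\{g\}$ to $S+g$ and $S-g$. An \emph{allocation} $\mathbf X=(X_i)_{i\in N}$ consists of disjoint bundles with $c(X_i)\le B_i$. Items may remain unallocated. An instance has \emph{budget-cost ratio at least $\kappa$} if $c_g\le B_i/\kappa$ for all $g$ and $i$.

\begin{definition}[EF1]
An allocation $\mathbf X$ is \emph{$\alpha$-EF1} if, for all agents $i,j$ and every nonempty $T\subseteq X_j$ with $c(T)\le B_i$, some $g\in T$ satisfies $v_i(X_i)\ge\alpha\cdot v_i(T-g)$.
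\end{definition}

\begin{definition}[PO]
An allocation is \emph{PO} if no other allocation gives every agent at least as much value and some agent strictly more.
\end{definition}

\begin{definition}[Max-NSW]
An allocation is \emph{Max-NSW} if it maximizes the number of agents with positive value and, subject to this, the product of the positive values.
\end{definition}

This is the usual convention for instances in which some agent must receive value zero~\cite{CKM,CES}. A Pareto improvement increases either the number or the product, so Max-NSW allocations are PO.

\section{Max-NSW Allocation is $\frac1{\rho(\kappa)}$-EF1 and PO}

We prove a slightly stronger statement, in which only the items held by the envious agent need to be small.

\begin{theorem}\label{thm:nsw}
Let $\mathbf X$ be a Max-NSW allocation and $\kappa$ a positive integer. Let $i$ be an agent such that $c_g\le B_i/\kappa$ for all $g\in X_i$. Then for every agent $j$ and every nonempty $T\subseteq X_j$ with $c(T)\le B_i$, some $g\in T$ satisfies
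\[
v_i(T-g)\le\rho(\kappa)\cdot v_i(X_i).
\]
In particular, if the budget-cost ratio is at least $\kappa$, then $\mathbf X$ is $\frac1{\rho(\kappa)}$-EF1 and PO.
\end{theorem}

The hypothesis always holds for $\kappa=1$, where $\rho(1)=4$. We first show that, for $\kappa\ge2$, the factor $\rho(\kappa)$ cannot be replaced by anything smaller than $2+2/\sqrt\kappa-1/\kappa$.

\begin{example}\label{ex:tight}
Let $\kappa\ge2$ and $1\le d<(1+1/\sqrt\kappa)^2$. Take an integer $K\ge d\kappa$ and a small $\eta\in(0,1)$. Two agents have budget $\kappa$ each, and the items are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & number & cost & $v_1$ & $v_2$\\
\midrule
large items & $2\kappa-1$ & $1$ & $1/\kappa$ & $\eta$\\
small items & $K$ & $1/K$ & $d/K$ & $1/K$\\
\bottomrule
\end{tabular}
\end{center}
If agent $1$ receives a fraction $x>0$ of the small items, she has room for at most $\kappa-1$ large ones. The NSW is then at most $(1-1/\kappa+dx)(1-x+\kappa\eta)$. Since $(\sqrt d-1)^2<1/\kappa$, we have
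\[
\Big(1-\frac1\kappa+dx\Big)(1-x)\le\frac{(d+1-1/\kappa)^2}{4d}<1 .
\]
So for small enough $\eta$, all these allocations have NSW below $1$.

If $x=0$, the two values are at most $1$ and $1+(\kappa-1)\eta$. Both bounds are attained exactly when agent $1$ gets $\kappa$ large items and agent $2$ gets everything else. Every Max-NSW allocation therefore has this form, and satisfies $v_1(X_1)=1$ and $v_1(X_2-g)\ge1+d-2/\kappa$ for all $g\in X_2$. As $d\to(1+1/\sqrt\kappa)^2$, this bound tends to $2+2/\sqrt\kappa-1/\kappa$.
\end{example}

The worst-case ratio of Max-NSW is thus the reciprocal of $2+2/\sqrt\kappa+O(1/\kappa)$, which is $\frac12-\frac1{2\sqrt\kappa}+O(1/\kappa)$. So Theorem~\ref{thm:nsw} and Example~\ref{ex:tight} give Main Result 1.

\subsection{Proof of Theorem~\ref{thm:nsw}}

We need two lemmas, which we prove afterwards. The first controls the loss of the envied agent, and the second controls what the envious agent has to discard.

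\begin{lemma}\label{lem:split}
Let $w$ be a nonnegative additive function on $T$ with $0<w(T)\le1$, and let $g^*\in T$ maximize $w$. For every integer $r\ge1$, the set $T-g^*$ has a partition into possibly empty sets $S_0,\dots,S_r$ with
\[
\sum_{l=0}^r\frac{w(S_l)}{1-w(S_l)}\le1+\frac1r .
\]
\end{lemma}

\begin{lemma}\label{lem:room}
Let $X$ be a set of items with $c(X)\le B$, each of cost at most $B/\kappa$, and let $v$ be a nonnegative additive valuation. Let $s_0,\dots,s_r\ge0$ have sum at most $B$. Then there are sets $R_0,\dots,R_r\subseteq X$, not necessarily disjoint, with
\[
c(X\setminus R_l)+s_l\le B\quad\text{for all }l,\qquad\text{and}\qquad\sum_{l=0}^rv(R_l)\le\Big(1+\frac r\kappa\Big)v(X).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nsw}]
Assume $i\ne j$, and let $g^*\in T$ maximize $v_j$. If $v_j(T)=0$, then replacing $X_i$ by $T$ does not hurt $j$, and PO gives $v_i(T)\le v_i(X_i)$. If $v_j(T)>0$ and $v_i(X_i)=0$, then $v_i(T-g^*)=0$, since otherwise replacing $X_i$ by $T-g^*$ would increase the number of agents with positive value. So we may assume $v_j(T)>0$ and scale the valuations to have $v_i(X_i)=v_j(X_j)=1$.

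Fix $r\ge1$. Apply Lemma~\ref{lem:split} with $w=v_j$ to obtain $S_0,\dots,S_r$. Then apply Lemma~\ref{lem:room} to $X_i$, $B_i$, $v_i$ and $s_l=c(S_l)$ to obtain $R_0,\dots,R_r$. For each $l$, it is feasible to give $(X_i\setminus R_l)\cup S_l$ to $i$ and $X_j\setminus S_l$ to $j$. Agent $j$ keeps $g^*$, so her value stays positive. Since $\mathbf X$ is Max-NSW,
\[
\big(1-v_i(R_l)+v_i(S_l)\big)\big(1-v_j(S_l)\big)\le1,
\qquad\text{that is,}\qquad
v_i(S_l)\le v_i(R_l)+\frac{v_j(S_l)}{1-v_j(S_l)}.
\]
Summing over $l$ gives $v_i(T-g^*)\le(1+r/\kappa)+(1+1/r)$. It remains to minimize over $r$.
\end{proof}

\paragraph{Remark.} The proof measures costs only against the budget of agent $i$, as agent $j$ only loses items. The theorem therefore also holds when each agent has her own cost function.

\subsection{Proof of Lemma~\ref{lem:split}}

Scaling $w$ up only increases the sum, so assume $w(T)=1$. Let $y=r/(r+1)$, and let $K$ contain each item of $T$ independently with probability $y$. We claim that every $g\in T$ with $w(g)>0$ satisfies
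\begin{equation}\label{eq:couple}
\mathbb E\Big[\frac1{w(K+g)}\Big]\ge\mathbb E\Big[\frac1{w(K+g^*)}\Big].
\end{equation}
For $g\ne g^*$, condition on $K\setminus\{g,g^*\}$ and call its weight $W$. Each denominator equals $W+w(g)+w(g^*)$ with probability $y$. With the remaining probability, the left one is $W+w(g)$ and the right one is $W+w(g^*)$, which is no smaller. This proves~\eqref{eq:couple}, and hence
\[
1\ge\Pr[w(K)>0]=\sum_{g:\,w(g)>0}y\,w(g)\,\mathbb E\Big[\frac1{w(K+g)}\Big]\ge y\,\mathbb E\Big[\frac1{w(K+g^*)}\Big].
\]

Now place each item of $T-g^*$ independently and uniformly in one of $S_0,\dots,S_r$. Each $T\setminus S_l$ is distributed as $K+g^*$. Therefore
\[
\mathbb E\Big[\frac{w(S_l)}{1-w(S_l)}\Big]=\mathbb E\Big[\frac1{w(K+g^*)}\Big]-1\le\frac1y-1=\frac1r .
\]
The expected sum over $l$ is at most $(r+1)/r$, so some partition meets this bound.\qed

\subsection{Proof of Lemma~\ref{lem:room}}

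Scale the costs so that $B=\kappa$. Add dummy items of value zero and cost at most $1$ until $c(X)=\kappa$. The cost requirement now reads $c(R_l)\ge s_l$. Next, while there are two items of total cost at most $1$, merge them into one. It suffices to treat the resulting set, since undoing the merges and deleting the dummies preserves both conclusions of the lemma.

Call an item \emph{light} if its value is at most $v(X)/\kappa$. At most $\kappa-1$ items are not light, so the light items have total cost at least $1$. If there are two light items, their total cost exceeds $1$ because of the merging. If there is only one, it has cost $1$, and we add a dummy of cost and value zero. In both cases there are distinct light items $e,f$ with $c_e+c_f\ge1$.

\begin{claim}\label{cl:cut}
Let $R\subseteq X$ and $s,s'\ge0$ satisfy $c(R)\ge s+s'$. Then there are $A,A'\subseteq X$ with $c(A)\ge s$, $c(A')\ge s'$ and $v(A)+v(A')\le v(R)+v(X)/\kappa$.
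\end{claim}

\begin{proof}
If exactly one of $e,f$ lies in $R$, let it be $e$. Let $Q$ be an inclusion-maximal subset of $R\setminus\{e,f\}$ with $c(Q)\le s$.

\emph{Case 1: $c(Q+e)\ge s$.} Take $A=Q+e$ and $A'=R\setminus Q$.

\emph{Case 2: $c(Q+e)<s$ and $e\in R$.} Take $A=Q+e+f$ and $A'=R\setminus(Q+e)$, so that $c(A')\ge s'$. If $Q=R\setminus\{e,f\}$, then $A\supseteq R$. Otherwise $c(Q)>s-1$ by maximality. Either way $c(A)\ge s$.

\emph{Case 3: $c(Q+e)<s$ and $e,f\notin R$.} Since $c(Q)<s\le c(R)$, there is an item $g\in R\setminus Q$. Take $A=Q+g$ and $A'=(R\setminus A)+f$. Then $c(A)>s$ by maximality, and
\[
c(A')\ge s+s'-c(Q)-1+c_f>s'+c_e+c_f-1\ge s'.
\]

In every case $v(A)+v(A')$ equals $v(R)+v(e)$ or $v(R)+v(f)$.
\end{proof}

Apply the claim with $R=X$, $s=s_0$ and $s'=s_1+\dots+s_r$. Put $R_0=A$ and continue with $A'$ in place of $R$. After $r$ applications we have $R_0,\dots,R_r$, and each application has added at most $v(X)/\kappa$ to the total value.\qed

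\section{Limits of Pareto Optimal Allocations with Large Budgets}\label{sec:limit}

Example~\ref{ex:tight} concerns only Max-NSW. We now show that a loss of the same order is unavoidable for all PO allocations.

\begin{theorem}\label{thm:po}
For every integer $\kappa\ge40{,}000$, there is an instance with budget-cost ratio at least $\kappa$ in which no allocation is both PO and $\big(2+\frac1{500\sqrt\kappa}\big)^{-1}$-EF1.
\end{theorem}

For smaller $\kappa$ we can use the instance for $40{,}000$, so Main Result 2 follows. We have not optimized the constants.

The construction has two layers. The first consists of $200$ \emph{main agents}, some common items, and one menu of further items for each point of a curved surface of utility vectors. In each menu one agent has large envy, and removing that envy pushes the utilities below the surface. The second layer turns the choice among menus into an ordinary instance.

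\subsection{Main Agents and Menus}

Fix $\kappa\ge40{,}000$ and put
\[
\delta=\frac1{100\sqrt\kappa},\qquad t=1-\delta,\qquad B=\kappa+\frac\delta6,\qquad y_0=\frac\delta{1000},
\]
\[
\lambda=\frac18\min\Big\{\frac{y_0^2}{40000},\frac\delta{100B}\Big\},\qquad\zeta=\frac\lambda{400B}.
\]
Note that $2/\kappa\le\delta\le1/20000$.

The main agents form two \emph{teams} of $100$, each with one designated \emph{leader}. All have budget $B$. Each team has a \emph{pool} of $2\kappa$ items of cost $1$. A pool item is worth $t/B$ to each member of its team, $\delta/B$ to the leader of the other team, and $0$ to everyone else.

For a vector $u$ indexed by the main agents, with team averages $a_1$ and $a_2$, let
\[
\Phi(u)=(1+a_1)(1+a_2).
\]
On $[0,5/2]^{200}$, the function $\Phi$ is strictly increasing, and changing every coordinate by at most $\xi$ changes it by at most $7\xi$. A \emph{target} is a vector $u\in[\lambda,5/2]^{200}$ with $\Phi(u)=4$.

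Fix a target $u$ with team averages $a\le b$. Call the corresponding teams \emph{poor} and \emph{rich}, breaking a tie arbitrarily. Then $1/7\le a\le1$. The number $q=(1+a)/(1+b)$ satisfies
\begin{equation}\label{eq:q}
q=\frac{(1+a)^2}4\in\Big[\frac14,1\Big],\qquad q\ge a,\qquad qb=\frac{(1+a)(3-a)}4\ge\frac{3+a}4.
\end{equation}
Let $i_0$ minimize $u_h$ over all main agents, and let $j_0$ maximize $u_h$ over the rich team. Then $u_{i_0}\le1$ and $qu_{j_0}\ge(3+u_{i_0})/4$. We say that $u$ has \emph{type I} if $qu_{j_0}\ge(1+\delta/2)u_{i_0}$, and \emph{type II} otherwise. For type II, these inequalities give $u_{i_0}>3/(3+2\delta)$, and hence
\begin{equation}\label{eq:typeII}
u_h\ge1-2\delta/3\ \text{ for all }h,\qquad q\ge t,\qquad u_{j_0}\le(1+\delta/2)/t\le3/2 .
\end{equation}

We next choose two distinct agents $i,j$, a number $z$, and disjoint \emph{base sets} of pool items. Let $\ell_h$ denote the size of the base set of agent $h$. To \emph{spread} a pool means to divide all of it among the members of its team other than $i$ and $j$, with $\ell_h\le\kappa u_h/3$. This is possible because, over those members,
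\[
\sum_h\lfloor\kappa u_h/3\rfloor\ge\frac\kappa3\Big(\frac{100}7-5\Big)-100\ge2\kappa .
\]
\begin{itemize}
\item \emph{Type I.} Let $i=i_0$, $j=j_0$ and $z=(2+\delta/4)u_i$. Spread both pools, and let $\ell_i=\ell_j=0$.
\item \emph{Type II.} Let $i$ minimize $u_h$ over the poor team, let $j$ be the leader of the rich team, and let $z=1+3\delta$. Spread the rich pool. From the poor pool, give $\kappa$ items to $i$ and $\kappa-1$ items to $j$. All other base sets are empty.
\end{itemize}
In both types $u_i\le1$.

The \emph{menu} of $u$ contains one divisible \emph{private item} for each main agent $h$. Its cost is $B-\ell_h>0$. Its value to $h$ is $\varphi_h$, defined as $u_h$ minus her value for her base set. The private item of $j$ is also worth $z$ to $i$, and all other values for private items are zero. We have $\varphi_h\ge\lambda$ for all $h$. Indeed, if $\ell_h=0$ then $\varphi_h=u_h$; if $h$ receives items by spreading then $\varphi_h\ge2u_h/3\ge2/\kappa$; and for $i,j$ in type II, \eqref{eq:typeII} gives $\varphi_i,\varphi_j\ge\delta/3$.

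An \emph{outcome} of the menu is a budget-feasible assignment to the main agents of whole pool items and fractions of the private items of this menu. Cost and value are proportional to the fraction. In the \emph{base outcome}, each agent gets her base set and all of her private item, so the utility vector is $u$.

\begin{lemma}\label{lem:menu}
Consider an outcome of the menu of a target $u$. Let $u'$ be its utility vector and let $\bar u_h=\max\{u'_h,\lambda\}$. Let $W$ be the value of $i$ for the share of $j$, and let $\omega$ be her largest value for a single pool item in that share (zero if there is none). Then $\bar u\in[\lambda,5/2]^{200}$, and at least one of the following holds:
\begin{enumerate}
\item[\rm(a)] $W-\omega\ge(2+\delta/5)u'_i+\zeta$;
\item[\rm(b)] $\Phi(\bar u)\le4-\zeta$.
\end{enumerate}
\end{lemma}

We prove this lemma in Section~\ref{sec:menuproof}, after deducing the theorem from it.

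\subsection{Proof of Theorem~\ref{thm:po}}

We first fix a finite set $\mathcal S$ of at least two targets, containing the all-ones vector, with the following property:
\begin{equation}\label{eq:net}
\text{if }x\in[\lambda,5/2]^{200}\text{ and }\Phi(x)\le4-\zeta,\text{ then some }u\in\mathcal S\text{ satisfies }u\ge x\text{ and }u\ne x.
\end{equation}
To obtain it, take a finite grid in $[\lambda,5/2]$ that contains both endpoints and has mesh at most $\zeta/8$. Rounding $x$ up to the grid keeps $\Phi$ below $4$. From each grid vector with $\Phi<4$, move towards $(5/2,\dots,5/2)$ until $\Phi=4$, and put the resulting target in $\mathcal S$.

\paragraph{The instance.}
Let $k\ge B$ be a sufficiently large integer. Constants in $O(\cdot)$ below may depend on $\kappa$ and $\mathcal S$, but not on $k$.

Take the main agents, the two pools, and the menus of all $u\in\mathcal S$. Cut each private item into $k$ equal indivisible \emph{pieces}, and let $Z_u$ be the set of $200k$ pieces from the menu of $u$. Multiply all values defined so far by $U=k^{3/2}$. Each piece has cost in $(0,1]$ and is worth at most $\frac52\sqrt k$ to any main agent. Let $c_{\min}$ be the smallest cost of a piece, and put
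\[
D=200k(|\mathcal S|-1),\qquad V=(2\kappa+1)D=O(k).
\]
Add the following agents and items. All values not specified are zero.
\begin{itemize}
\item Each piece $g$ has a \emph{guard}, an agent with budget $\kappa+c_g$ who values $g$ at $D$.
\item Each guard has $\kappa$ \emph{padding items} of cost $1$, each worth $2D$ to her.
\item Each unordered pair of pieces from different menus has a \emph{token} of cost $c_{\min}/D$, worth $1$ to the guards of both pieces. Thus each guard has $D$ tokens that she values.
\item There are $10V|N|$ \emph{coins} of cost $0$, each worth $1$ to every agent. Here $N$ consists of the main agents and the guards.
\end{itemize}
All costs are at most $1$ and all budgets are at least $\kappa$, so the budget-cost ratio is at least $\kappa$.

A guard's value from items other than coins is an integer that is at most $V$. To see this, note that if she lacks a padding item, this value is at most $2(\kappa-1)D+2D<V$. If she holds all her padding and her piece, there is no room for tokens, and it equals $V$. Finally, if she lacks her piece, it is at most $V$ minus the number of her tokens that she lacks. She attains $V$ by holding her padding together with either her piece or all her tokens.

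Suppose that $\mathbf X$ is PO and $(2+\delta/5)^{-1}$-EF1. In particular it is $1/3$-EF1. We derive a contradiction.

\begin{claim}\label{cl:coins}
Every guard holds at least $V$ coins, and every agent holds at most $63V+1$ coins.
\end{claim}

\begin{proof}
By PO all coins are allocated, so some agent holds at least $10V$ of them. Every set of coins is affordable, so each guard has value at least $(10V-1)/3\ge2V$. At most $V$ of this comes from other items. For the second statement, the guards are at least half of the agents, so some guard holds at most $20V$ coins and has value at most $21V$. Applying $1/3$-EF1 to her gives the bound.
\end{proof}

Let $Z$ be the set of pieces that main agents hold in $\mathbf X$. Let $e(Z)$ be the number of unordered pairs in $Z$ that come from different menus.

\begin{claim}\label{cl:reset}
Let $u\in\mathcal S$, and fix any feasible assignment of pool items and pieces of $Z_u$ to the main agents. There is an allocation in which the main agents receive this assignment and their coins from $\mathbf X$, every guard has the same value as in $\mathbf X$, and at least $e(Z)$ coins are unallocated.
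\end{claim}

\begin{proof}
In $\mathbf X$, the token of each pair counted by $e(Z)$ is lacked by at least one of its two guards, and both of them lack their pieces. So the guards' non-coin values fall short of $V$ by at least $e(Z)$ in total.

Now give each guard her padding. Give the guards of $Z_u$ all their tokens, which is possible because no two of them share a token. Give every other guard her piece. Each guard now has non-coin value $V$, a gain of at most $V$. By Claim~\ref{cl:coins}, we can take from her exactly as many coins as she gained.
\end{proof}

\begin{claim}\label{cl:one}
There is $u\in\mathcal S$ with $Z\subseteq Z_u$.
\end{claim}

\begin{proof}
Choose $u$ to maximize $m=|Z\cap Z_u|$. Suppose first that $m\le3\sqrt k$. Then $|Z|=O(\sqrt k)$, so each main agent has non-coin value at most $tU+O(k)$. This is less than $U$ for large $k$. Claim~\ref{cl:reset}, applied to the base outcome of the all-ones target, gives a Pareto improvement. Hence $m>3\sqrt k$.

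Suppose that $s=|Z\setminus Z_u|>0$. Apply Claim~\ref{cl:reset}, letting the main agents keep their pool items and their pieces from $Z_u$. At least $e(Z)\ge sm$ coins are unallocated. For each piece of $Z\setminus Z_u$, give $m$ of these coins to its former holder. As $m>\frac52\sqrt k$, this is again a Pareto improvement.
\end{proof}

By Claim~\ref{cl:one}, the pool items and pieces held by the main agents form an outcome of a single menu. Let $u'$ be its utility vector before the scaling by $U$, and apply Lemma~\ref{lem:menu}.

If (b) holds, then by~\eqref{eq:net} some target in $\mathcal S$ Pareto dominates $u'$. Claim~\ref{cl:reset}, applied to the base outcome of that target, gives a Pareto improvement of $\mathbf X$.

So (a) holds. Let $T$ be the set of pool items and pieces in $X_j$. It is nonempty since $W>0$, and $c(T)\le B$. For every $g\in T$,
\[
v_i(T-g)\ge U(W-\omega)-\tfrac52\sqrt k\ge(2+\delta/5)Uu'_i+\zeta k^{3/2}-\tfrac52\sqrt k .
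\]
On the other hand, $v_i(X_i)\le Uu'_i+O(k)$ by Claim~\ref{cl:coins}. For large $k$ we get $v_i(T-g)>(2+\delta/5)v_i(X_i)$ for all $g\in T$, a contradiction. Since $\delta/5=1/(500\sqrt\kappa)$, the theorem follows.\qed

\paragraph{Remark.} Zero costs are not essential. Choose $\gamma\in(0,1)$ smaller than every positive amount by which the cost of a set exceeds a budget. Raising all budgets by $\gamma$ and giving the coins positive costs of total $\gamma$ leaves the feasible bundles unchanged.

\subsection{Proof of Lemma~\ref{lem:menu}}\label{sec:menuproof}

Let $1-y$ be the fraction of her own private item that $j$ holds in the outcome. Then $i$ holds at most a fraction $y$ of that item. By \emph{density} we mean value per unit of cost.

We first bound the utilities. Let $h$ be an agent other than $i$, and in type II also other than $j$. Her base set comes from her own pool, and
\begin{equation}\label{eq:cap}
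u'_h\le\max\{u_h,t\}.
\end{equation}
Indeed, if her private item has density at least $t/B$, then her base bundle is optimal for her. Otherwise every item has density at most $t/B$ for her. In type I, the same reasoning with densities gives $u'_i\le\max\{z,t\}$. In type II, we have $u'_i\le u_i+z$ and $u'_j\le u_j+t$, where $u_j\le3/2$ by~\eqref{eq:typeII}. So all utilities are at most $5/2$.

\paragraph{Type I.}
Let $\pi_h$ be the value that $h$ gets from pool items. Let $\chi=1$ if $\pi_i>0$, and $\chi=0$ otherwise. We claim that
\begin{align*}
\bar u_h&\le\varphi_h+\pi_h\qquad(h\ne i,j),\\
\bar u_j&\le(1-y)u_j+y\lambda+\pi_j,\\
\bar u_i&\le u_i+y(1+\delta/4)u_i+\pi_i-\chi u_i/B .
\end{align*}
The first two bounds hold because each right side is at least $\lambda$ and at least the agent's utility. For the third, if $i$ holds a fraction $x\le y$ of the private item of $j$, then she holds at most a fraction $1-x-\chi/B$ of her own. This gives the bound for $u'_i$. Moreover, the right side is at least $\lambda$ if $\chi=0$, and $u'_i\ge\delta/B\ge\lambda$ if $\chi=1$.

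Give weight $\beta_h=1$ to poor agents and $\beta_h=q$ to rich agents. Since $qt\ge\delta$, each pool item has its largest weighted value within its own team, which is where the base outcome places it. Summing the three bounds and using $1/4\le\beta_i\le1$, we get
\[
\sum_h\beta_h\bar u_h\le\sum_h\beta_hu_h-\Delta,\qquad\text{where }\ \Delta=y\big(qu_j-(1+\delta/4)u_i-\lambda\big)+\frac{\chi\lambda}{4B}.
\]
We have $qu_j\ge(1+\delta/2)u_i$ and $qu_j\ge3/4$. Hence $qu_j-(1+\delta/4)u_i\ge\frac34\cdot\frac\delta5$, and so $\Delta\ge y\delta/10+\chi\lambda/(4B)$.

Suppose that $y\ge y_0$ or $\chi=1$. Then $\Delta\ge\lambda/(4B)=100\zeta$. If $\bar a$ and $\bar b$ are the averages of $\bar u$ over the poor and rich teams, then $(1+\bar a)+q(1+\bar b)\le2(1+a)-\zeta$. By the AM--GM inequality and~\eqref{eq:q},
\[
\Phi(\bar u)\le\frac{(2(1+a)-\zeta)^2}{4q}=\Big(2-\frac\zeta{1+a}\Big)^2\le\Big(2-\frac\zeta2\Big)^2\le4-\zeta,
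\]
which is (b).

Otherwise $y<y_0$ and $\chi=0$. Then $u'_i\le(1+2y)u_i$ and $W-\omega\ge(1-y)(2+\delta/4)u_i$. Therefore
\[
W-\omega-(2+\delta/5)u'_i\ge(\delta/20-7y)u_i\ge\delta\lambda/25\ge\zeta,
\]
which is (a).

\paragraph{Type II.}
We bound the total utility of each team. By~\eqref{eq:typeII} and~\eqref{eq:cap}, every poor agent $h\ne i$ has $u'_h\le u_h$. The private item of $i$ has cost $\delta/6$ and value at least $\delta/3$, so its density is at least $2$. This exceeds her density for the private item of $j$. Hence $u'_i\le u_i$ if she holds $\kappa$ pool items. If she holds fewer, then $u'_i\le u_i-t/B+yz$. So the total of the poor team is at most
\[
100a+p,\qquad\text{where }p=\max\{0,\ yz-t/B\}.
\]

Let $\ell\le\kappa$ be the number of items from the poor pool that $j$ holds, and let $\mu=\max\{0,\kappa-1-\ell\}$. No other rich agent values these items, and the base outcome gives the whole rich pool to the rich team. So the total of the rich team is at most $100b-y\varphi_j+(\ell-\kappa+1)\delta/B$. If $\ell=\kappa$, then $j$ has room for less than half of her private item, so $y\ge1/2$. In all cases, the total is therefore at most
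\[
100b-y(\varphi_j-2\delta/B)-\mu\delta/B .
\]
By~\eqref{eq:typeII}, $\varphi_j-2\delta/B=u_j-(\kappa+1)\delta/B\ge1-2\delta$, and $q(1-2\delta)\ge1-3\delta$. Put $s=(1-3\delta)y$ and $A=1+a\le2$. The two bounds give
\begin{equation}\label{eq:prod}
q\,\Phi(u')\le\Big(A+\frac p{100}\Big)\Big(A-\frac s{100}-\frac{q\mu\delta}{100B}\Big).
\end{equation}

The term $t/B$ in $p$ is the value of the whole pool item that $i$ must give up, and it determines how large $\delta$ can be. By the AM--GM inequality,
\[
\frac tB+\frac{s^2}{400}\ge\frac s{10}\sqrt{\frac tB}\ge\frac{0.09\,y}{\sqrt\kappa}=9\delta y\ge yz-s .
\]
Thus $p\le s+s^2/400$, and
\[
\Big(A+\frac p{100}\Big)\Big(A-\frac s{100}\Big)\le A^2-\frac{s^2}{10000}+\frac{As^2}{40000}\le4q-\frac{s^2}{20000}.
\]
Substitute this in~\eqref{eq:prod} and use $A\ge1$, $q\le1$ and $s^2\ge y^2/2$. We obtain
\[
\Phi(u')\le4-\frac{y^2}{40000}-\frac{\mu\delta}{100B}.
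\]
If $y\ge y_0$ or $\mu\ge1$, then $\Phi(u')\le4-8\lambda$. Hence $\Phi(\bar u)\le4-\lambda\le4-\zeta$, which is (b).

Otherwise $y<y_0$ and $\ell\ge\kappa-1$. Since $(\kappa-2)/B\ge1-3/\kappa\ge1-3\delta/2$, we have
\[
W-\omega\ge\frac{(\kappa-2)t}B+(1-y)z\ge2+\frac\delta2-2y .
\]
Also $u'_i\le1+2y$. Therefore $W-\omega-(2+\delta/5)u'_i\ge3\delta/10-7y\ge\zeta$, which is (a).\qed

\section{Discussion and Future Directions}

For additive valuations and budget-cost ratio at least $\kappa$, the worst-case EF1 ratio of Max-NSW is $\frac12-\frac1{2\sqrt\kappa}+O(1/\kappa)$. With an unrestricted number of agents, the best ratio of any PO rule is $\frac12-\Theta(\kappa^{-1/2})$.

Several questions remain. First, we have not found the exact ratio of Max-NSW for each $\kappa\ge2$. When $\kappa$ is a perfect square, the envy factors in Theorem~\ref{thm:nsw} and Example~\ref{ex:tight} differ by exactly $1/\kappa$. Second, the constant in Theorem~\ref{thm:po} is far from that of Max-NSW, so another PO rule might have a smaller coefficient of $\kappa^{-1/2}$. Finally, our impossibility result uses a number of agents that grows with $\kappa$. It does not settle whether PO is compatible with a ratio tending to $1$ when the number of agents is fixed and $\kappa$ tends to infinity.

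\end{document}
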